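# How unique is a mixture of product distributions?

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of $k$ product distributions over a discrete domain $\Sigma^n$ need not determine its parameters. We ask how far apart two $k$-component descriptions of the same distribution can be. We show that their components can always be fractionally matched so that matched components are at average $\ell_1$ distance $O(\log^5 k)$, where the distance is summed over all $n$ coordinates. The bound is independent of $n$ and $\Sigma$, and it needs no assumption on weights, ranks or separation. Known arguments give $O(\sqrt{k\log k})$, and $\Omega(\log k)$ is necessary. We also show that a mixture whose $k$ components are pairwise $C\log^4 k$ apart in $\ell_1$ has no other description with $k$ components. Finally, for constant $k$ and $|\Sigma|$, a single estimate meeting the $O(\log^5 k)$ bound can be found from samples in polynomial time.

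## 1 Introduction

**1.1 Framework and motivation.** Feldman, O'Donnell and Servedio [6] learn a mixture of constantly many product distributions in two stages. Their algorithm WAM first produces a *list* of parameter settings, one of which is accurate in every coordinate. A likelihood test then selects a setting whose distribution is close to the target. Nothing is promised about the parameters of the selected setting.

The list cannot be avoided. For each $j$, the uniform distribution on $\{0,1\}^n$ is a mixture of the two product distributions obtained by fixing bit $j$, so no single answer is right in every coordinate. But any two of these $n$ descriptions disagree in only two coordinates. We ask whether something like this always holds: *with no assumptions at all, how much can two descriptions of the same mixture disagree?*

Let $\Sigma$ be a finite alphabet and let $k\ge2$. A *point* is a tuple $x=(x_1,\dots,x_n)$ of probability vectors on $\Sigma$. It defines the product distribution $\mathbf P_x(u)=\prod_j x_j(u_j)$. We write
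$$\|x-y\|_q^q=\sum_{j=1}^n\sum_{\sigma\in\Sigma}|x_j(\sigma)-y_j(\sigma)|^q,$$
and $\|x-y\|_{1,A}$ for the $\ell_1$ distance restricted to the coordinates $j\in A$. A *$k$-representation* of a distribution $\mathbf Z$ is a probability measure $\nu$ on at most $k$ points with $\mathbf Z=\sum_x\nu(x)\mathbf P_x$. Since components may split or merge, we compare representations by coupling them.

**1.2 Related work.** Work on recovering parameters has mostly sought conditions under which the representation is unique. If the coordinates of each component are i.i.d. bits, then $2k-1$ coordinates are necessary and sufficient [15, 2]. For general binary products it suffices to have $2k-1$ coordinates in each of which all $k$ means are distinct [14]. Gordon et al. [7] give a near-optimal algorithm under a quantitative form of this condition; see also [8]. Allman, Matias and Rhodes [1] use Kruskal's theorem [10] to show that $2\lceil\log_2k\rceil+1$ coordinates suffice for generic parameters. The algorithms that make no assumptions [6, 4] guarantee only that their output is close to the target as a distribution.

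We have not seen our question posed, but two known arguments bear on it. First, the splitting theorem of Lovitz and Petrov [12] yields a coupling in which matched components differ in at most $2k-2$ coordinates. Second, a standard likelihood argument shows that one sample locates its component up to $\sum_j\|x_j-y_j\|_1^2=O(\log k)$. Combining these by Cauchy–Schwarz gives $\ell_1$ distance $O(\sqrt{\min(n,k)\log k})$. This is the best bound we can extract from earlier work.

More is known when all coordinates of a component have the same law [11, 16]. With $n$ tosses of each coin, the empirical frequency has error about $1/\sqrt n$. Yet Tian, Kong and Valiant [16] show, by approximating Lipschitz functions with polynomials in one variable, that the population of biases is determined up to error $O(1/n)$. In our setting every coordinate is a different coin and is tossed once. Not even the square of a bias has an unbiased estimator.

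**1.3 Our results.** We show that the error per coordinate is nevertheless $1/n$, up to a power of $\log k$. Throughout, $C$ is a sufficiently large absolute constant.

**Theorem 1** *Let $\nu,\nu'$ be $k$-representations of the same distribution over $\Sigma^n$, and let $0<\eta\le1/2$. There is a coupling $(x,y)$ of $\nu$ and $\nu'$ under which $x$ and $y$ always differ in at most $2k-2$ coordinates, and*
$$\Pr\big[\|x-y\|_1>C\log^5(k/\eta)\big]\le\eta .$$
*For $\eta=1/k$ this coupling has $\mathbf E\|x-y\|_1=O(\log^5k)$.*

Thus every component of weight greater than $\eta$ has a counterpart within distance $C\log^5(k/\eta)$ in every other $k$-representation. The $\ell_1$ bound is the new part of the theorem; the bound $2k-2$ follows from [12].

The same method gives a criterion for exact uniqueness that involves only pairwise distances.

**Theorem 2** *Let $\nu$ be a representation of $\mathbf Z$ with exactly $k$ points. Suppose that one of the following holds:*

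*(a) every two of the points satisfy $\|x-y\|_1\ge C\log^4k$;*

*(b) for some $q>1$, every two of the points satisfy $\|x-y\|_q^q\ge C_q\log k$, where $C_q$ is a sufficiently large constant depending only on $q$.*

*Then $\nu$ is the only $k$-representation of $\mathbf Z$.*

For $q=2$ the condition says that samples can be clustered. For $q<2$, and under condition (a), the components may be arbitrarily close in total variation distance.

Theorem 8 shows that the exponent $q=1$ is critical: for $q<1$, the bounds in both theorems would have to be at least $k^{1-q}$. It also shows that part (b) has the optimal dependence on $k$. For $q=1$ our lower bounds are $\Omega(\log k)$, so we do not determine the correct power of the logarithm.

Finally, Theorem 1 can be realized from samples.

**Theorem 3** *Fix $k$ and $b=|\Sigma|$. There is an algorithm that, given $\epsilon,\delta\in(0,1/2]$ and samples from a mixture $\mathbf Z$ of $k$ product distributions over $\Sigma^n$, outputs a probability measure $\hat\nu$ on at most $k$ points in time $\mathrm{poly}(n/\epsilon)\log(1/\delta)$. With probability $1-\delta$, every $k$-representation $\nu$ of $\mathbf Z$ has a coupling $(x,y)$ with $\hat\nu$ such that:*

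1. *$\mathbf E\|x-y\|_1\le C\log^5k$;*
2. *with probability at least $1-\epsilon$, we have $\|x_j-y_j\|_1\le\epsilon$ for all but $2k-2$ coordinates $j$.*

The algorithm is that of [6], run at higher accuracy. We prove that the parameters it selects are nearly right. The degree of the polynomial depends on $k$ and $b$, and we do not give an explicit value for it.

## 2 Overview of our approach

**2.1 Relations and tests.** A *relation* on a finite set $X$ of points is a vector $c\in\mathbf R^X$ with $\sum_xc_x\mathbf P_x=0$. The difference of two representations is a relation. We write $c^+$ and $c^-$ for its positive and negative parts, which have equal mass.

A function of $x$ is *multi-affine* if it is affine in each $x_j$ separately. These are exactly the linear combinations of the functions $x\mapsto\mathbf P_x(u)$. So $c$ is a relation if and only if $\sum_xc_xf(x)=0$ for every multi-affine $f$.

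To obtain a coupling, we must show that each set $U\subseteq X$ has about as much negative mass near it as positive mass inside it. We would like to test $c$ against a smooth cutoff around $U$, but such a cutoff is not multi-affine.

**2.2 Localization.** Our main tool is a procedure LOCALIZE. Given *signed* weights on $X$ with nonzero sum, it multiplies them by one affine function of each coordinate. The sum is unchanged, and the multiplier decays exponentially with the $\ell_1$ distance from some point.

Reweighting by affine functions centered at the current mean is familiar from the localization schemes of Chen and Eldan [5]. The factors there are nonnegative. Ours change sign, and their slopes are drawn from a stable law, as in Indyk's sketches for $\ell_p$ norms [9]. Such a factor increases the expected absolute value of a weight. The key fact is that it *decreases* the expected $p$th power when $p$ is small enough.

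**2.3 From localization to a coupling.** Suppose that $c$ had a noticeable inner product with the cutoff. After localization the same inner product would be carried by a ball of polylogarithmic radius. On that ball, a slowly varying analytic cutoff is extremely close to its Taylor polynomial. If the polynomial were multi-affine, the inner product would therefore be tiny.

To arrange this, we evaluate the cutoff at a random *complex* vector $\zeta_x$ in place of $x$. This vector is close to $x$ in all the directions that matter, and every polynomial in $\zeta_x$ has a multi-affine expectation.

**2.4 Outline.** Section 3 presents LOCALIZE, and Section 4 uses it to compare the two parts of a relation. Section 5 gives the lower bounds. The supporting propositions are proved in Appendix A, and Theorems 1–3 are deduced in Appendix B.

## 3 The LOCALIZE Procedure

In this section $1<\alpha\le3/2$ and $p=(\alpha-1)/2$.

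**Theorem 4** *Let $X$ be a set of at most $K$ points and $A$ a set of coordinates. For each $j\in A$, let $x_j\mapsto\hat x_j$ be a linear map with $\|\hat x_j\|_\alpha\le1$ for all $x\in X$. Let $g\in\mathbf R^X$ have nonzero sum. Then there are vectors $m_j$ and a product of affine functions $T(x)=\prod_{j\in A}f_j(\hat x_j)$ such that $\sum_xg_xT(x)=\sum_xg_x$ and*
$$|T(x)|\le K^{1/p}\exp\Big(-\frac{p^2}{288}\sum_{j\in A}\|\hat x_j-m_j\|_\alpha^\alpha\Big)\qquad\text{for all }x\in X .$$
*If $g$ is the indicator of a point $a$, then $m_j=\hat a_j$.*

**3.1 One coordinate.** Each factor comes from the following lemma.

**Lemma 5** *For every $z\in\mathbf R^N$ there are a vector $m$ and a random affine function $f:\mathbf R^N\to\mathbf R$ such that $f(z)=1$ always, and*
$$\mathbf E|f(v)|^p\le\exp\big(-p^3\|v-m\|_\alpha^\alpha/288\big)\qquad\text{whenever }\|v\|_\alpha\le1 .$$
*If $\|z\|_\alpha\le2$ then $m=z$.*

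**Proof:** If $\|z\|_\alpha>2$, take $m=0$ and a linear functional $f$ of norm $1/\|z\|_\alpha$ with $f(z)=1$. Then $|f(v)|^p\le2^{-p}$, which suffices.

Otherwise take $m=z$ and $f(v)=1+\theta\langle t,v-z\rangle$, where $\theta^\alpha=p/48$. The entries of $t$ are independent copies of the symmetric stable variable $Y$ with $\mathbf Ee^{i\tau Y}=e^{-|\tau|^\alpha}$. Then $f(v)$ has the law of $1+sY$, where
$$s^\alpha=\theta^\alpha\|v-z\|_\alpha^\alpha\le3^{3/2}p/48\le p/8 .$$
Proposition 9 gives $\mathbf E|1+sY|^p\le1-p^2s^\alpha/6$, and the claim follows. ■

**3.2 The procedure and its analysis.** LOCALIZE maintains two functions, initially $T=1$ and $H=0$, and the potential
$$\Phi=\sum_{x\in X}|T(x)|^p\exp\big(p^3H(x)/288\big).$$
For each $j\in A$ in turn it performs these steps:

1. Compute the signed mean $z=\sum_xg_xT(x)\hat x_j\big/\sum_xg_x$.
2. Apply Lemma 5 to $z$, obtaining $m_j$ and a random function $f$.
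3. Add $\|\hat x_j-m_j\|_\alpha^\alpha$ to $H(x)$ and multiply $T(x)$ by $f_j(\hat x_j)$. Here $f_j$ is an outcome of $f$ for which this update does not increase $\Phi$.

**Proof of Theorem 4:** By Lemma 5, the expected value of $\Phi$ after the update is at most its value before. So a suitable $f_j$ exists.

Suppose that $\sum_xg_xT(x)=\sum_xg_x$ before the update. Then $z$ is an affine combination of the vectors $\hat x_j$, and so
$$\sum_xg_xT(x)f_j(\hat x_j)=f_j(z)\sum_xg_x=\sum_xg_x .$$
Thus the sum is preserved throughout. At the end $\Phi\le K$, so each term of $\Phi$ is at most $K$. Taking $p$th roots gives the bound on $T$. If $g$ is the indicator of $a$, then $z=\hat a_j$ at every step, so $m_j=\hat a_j$. ■

**3.3 Passing to the $\ell_1$ distance.** We now let $\alpha$ approach 1. A change of density removes the dependence on the alphabet.

**Corollary 6** *Let $K\ge8$, $L=\ln K$ and $\kappa=1/20000$. Suppose that $|X|\le K$, $|A|\le K$, and $g\in\mathbf R^X$ has nonzero sum. Then there are a point $o\in X$ and a multi-affine function $T$ of the coordinates in $A$ such that $\sum_xg_xT(x)=\sum_xg_x$ and*
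$$|T(x)|\le\exp\big(3L^2-\kappa\|x-o\|_{1,A}/L^2\big)\qquad\text{for all }x\in X .$$
*If $g$ is the indicator of $a$, we may take $o=a$.*

**Proof:** Take $\alpha=1+1/L$, so that $K^{1/p}=e^{2L^2}$. Let $\mu_j$ be the average of $x_j$ over $X$, and discard the symbols on which it vanishes. Define
$$\hat x_j(\sigma)=x_j(\sigma)\,\mu_j(\sigma)^{1/\alpha-1}/e .$$
Since $x_j\le K\mu_j$, we have $\|\hat x_j\|_\alpha^\alpha\le e^{-\alpha}K^{\alpha-1}\le1$. Hölder's inequality gives $\|\hat x_j-\hat y_j\|_\alpha\ge\|x_j-y_j\|_1/e$.

Apply Theorem 4. Put $R(x)=\sum_{j\in A}\|\hat x_j-m_j\|_\alpha$, and let $o$ minimize $R$ over $X$. By the triangle inequality,
$$2R(x)\ge R(x)+R(o)\ge\|x-o\|_{1,A}/e .$$
Every $t\ge0$ satisfies $t^\alpha\ge(t-1/K)/e$. Since $|A|\le K$, it follows that $\sum_j\|\hat x_j-m_j\|_\alpha^\alpha\ge(R(x)-1)/e$. Substituting this in Theorem 4, with $p=1/(2L)$, proves the bound. If $g$ is the indicator of $a$, then $R(a)=0$. ■

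## 4 Comparing the Two Parts of a Relation

For $U\subseteq X$, let $U^D$ be the set of points of $X$ within $\ell_1$ distance $D$ of $U$.

**Theorem 7** *Let $K\ge8$, $|X|\le K$ and $n\le K$. Let $c$ be a relation on $X$ such that $c^+$ and $c^-$ are probability measures. Then for some $D=O(\log^5K)$, every $U\subseteq X$ satisfies*
$$c^+(U)\le c^-(U^D)+15/K .$$

**Proof:** Let $L=\ln K$, and assume that $U$ is nonempty. By Proposition 10 we can split the coordinates into blocks $A_1,A_2,A_3$ such that
$$\sum_{j\in A_t}\|x_j-y_j\|_1^r\ \ge\ \frac16\sum_{j=1}^n\|x_j-y_j\|_1^r-64L\tag{1}$$
for all $x,y\in X$, all $t$, and $r\in\{1,2\}$.

Let $S$ be the set of sign vectors of the differences $x-y$, for $x,y\in X$, restricted to $A_3$. This set is symmetric and has at most $K^2$ elements. For a complex vector $v$ indexed by $A_3\times\Sigma$, define the seminorm
$$\|v\|_*=\max_{s\in S}|\langle s,v\rangle| .$$
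Points are understood to be restricted to $A_3$ when we apply it. Thus $\|x-y\|_*=\|x-y\|_{1,A_3}$ on $X$. Set
$$\lambda=\frac{\kappa}{6L^2},\qquad d=\lceil12L^2\rceil,\qquad\rho=\frac{2ed}{\lambda},\qquad D=6(5\rho L+64L).$$
Then $\rho=O(L^4)$ and $D=O(L^5)$. By (1), every $x\in X\setminus U^D$ has $\|x-y\|_*\ge5\rho L$ for all $y\in U$.

We use two constructions from Appendix A. Proposition 11 gives random complex vectors $\zeta_x$, for $x\in X$, with these properties:

- **(Z1)** For every polynomial $Q$, the function $x\mapsto\mathbf E\,Q(\zeta_x)$ agrees on $X$ with a multi-affine function of the coordinates in $A_1\cup A_3$.
- **(Z2)** $\mathbf E\exp(\|\zeta_x-x\|_*/30)\le K^{12}$.

Proposition 12 gives a cutoff $\psi$, defined on all complex vectors, with these properties:

- **(P1)** $0\le\operatorname{Re}\psi\le1$.
- **(P2)** Suppose that $x\in X$ and $\|v-x\|_*\le\rho$. If $x\in U$, then $|1-\psi(v)|\le6/K$. If $\|x-y\|_*\ge5\rho L$ for all $y\in U$, then $|\psi(v)|\le6/K$.
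- **(P3)** For each $o\in X$ there is a polynomial $Q_o$ with $|\psi(v)-Q_o(v)|\le3(2\|v-o\|_*/\rho)^d$ for all $v$.

Define $\varphi(x)=\operatorname{Re}\mathbf E\,\psi(\zeta_x)\in[0,1]$. By (Z2),
$$\Pr\big[\|\zeta_x-x\|_*>\rho\big]\le K^{12}e^{-\rho/30}\le1/K .$$
Hence $\varphi\ge1-7/K$ on $U$, and $\varphi\le7/K$ outside $U^D$. It follows that
$$\sum_xc_x\varphi(x)\ \ge\ c^+(U)-c^-(U^D)-14/K .\tag{2}$$
It remains to show that the left side is at most $1/K$. We may assume that it is nonzero.

Apply Corollary 6 on the block $A_2$ with $g_x=c_x\varphi(x)$. By (1), the resulting $T$ and $o$ satisfy
$$|T(x)|\le\exp\big(4L^2-\lambda\|x-o\|_*\big).\tag{3}$$
The blocks are disjoint, so (Z1) shows that $T(x)\operatorname{Re}\mathbf E\,Q_o(\zeta_x)$ is multi-affine. Its inner product with $c$ is zero, and therefore
$$\sum_xc_x\varphi(x)=\sum_xc_xT(x)\varphi(x)=\sum_xc_xT(x)\operatorname{Re}\mathbf E\big[\psi(\zeta_x)-Q_o(\zeta_x)\big].$$
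Now use (P3), the inequality $r^d\le(d/\lambda)^de^{\lambda r}$, and (Z2). Since $\lambda\le1/30$, these give
$$\mathbf E\big|\psi(\zeta_x)-Q_o(\zeta_x)\big|\le3\Big(\frac{2d}{\lambda\rho}\Big)^d\,\mathbf E\,e^{\lambda\|\zeta_x-o\|_*}\le3e^{-d}K^{12}e^{\lambda\|x-o\|_*}.$$
The last factor is cancelled by the decay in (3). Since $\sum_x|c_x|=2$ and $L\ge2$, we obtain
$$\Big|\sum_xc_x\varphi(x)\Big|\le6\exp(4L^2+12L-d)\le1/K .$$
Together with (2), this proves the theorem. ■

## 5 Lower Bounds

**Theorem 8** *The following hold over the binary alphabet.*

1. *Some distribution has two $k$-representations such that every point of one is at $\ell_1$ distance $\lfloor\log_2k\rfloor$ from every point of the other.*
2. *For $k=2^m+1$, there is a non-unique $k$-representation whose $k$ points pairwise satisfy $\|x-y\|_q^q\ge2^{-q}m/10$ for all $q>0$.*
3. *Some distribution has two representations on disjoint sets of $k$ points, such that all $2k$ points pairwise satisfy $\|x-y\|_q^q\ge k^{1-q}$ for all $0<q<1$.*

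**Proof:** We describe each point by its vector of coordinate means.

For (1), let $n=\lfloor\log_2k\rfloor$. The uniform distribution is a single product, and it is also a mixture of $2^n$ point masses.

For (2), a Hamming ball of radius $m/20$ in $\{0,\frac12,1\}^m$ has at most $2^{0.34m}$ elements. Since $3^m/2^{0.34m}>2^m$, a greedy choice gives $2^m+1$ words at pairwise Hamming distance at least $m/20$. Their product distributions lie in a space of dimension $2^m$, so they satisfy a nonzero relation. Adding a small multiple of it to the uniform weights gives a second representation.

For (3), let $n=2k-2$. For $0\le i\le2k-1$, let $x^i$ have all its means equal to $i/(2k-1)$. Each probability $\mathbf P_{x^i}(u)$ is a polynomial in $i$ of degree at most $2k-2$, so
$$\sum_i(-1)^i\binom{2k-1}{i}\mathbf P_{x^i}=0 .$$
The even and odd indices give the two representations. Distinct points satisfy $\|x-y\|_q^q\ge2n(2k-1)^{-q}\ge k^{1-q}$. This is the classical example of non-identifiable binomial mixtures. ■

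## 6 Conclusions and Future Work

Every mixture of $k$ product distributions determines its parameters up to an average $\ell_1$ error that is polylogarithmic in $k$. Pairwise correlations, which are all that WAM uses, do not suffice for this. Two mixtures of i.i.d. bits have the same pairwise marginals whenever their biases have the same mean and variance, and such mixtures can be $\Omega(n)$ apart. It is the likelihood test in [6] that pins the parameters down.

By linear programming duality, Theorem 1 also implies an approximation theorem. *Every function on $K\ge2$ points of $[0,1]^n$ that is 1-Lipschitz in $\ell_1$ is within $O(\log^5K)$ of a multilinear polynomial on those points.* On the whole cube the error can be $n/4$, as the distance from the center shows.

Two questions remain. Can the bounds in Theorem 1 and Theorem 2(a) be reduced to a single logarithm? And how many samples are needed to reach the accuracy of Theorem 1 when $k$ grows with $n$?

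## A Supporting propositions

**A.1 Fractional moments of stable variables.**

**Proposition 9** *Let $1<\alpha\le3/2$ and $p=(\alpha-1)/2$, and let $\mathbf Ee^{i\tau Y}=e^{-|\tau|^\alpha}$. If $s\ge0$ and $s^\alpha\le p/8$, then $\mathbf E|1+sY|^p\le1-p^2s^\alpha/6$.*

**Proof:** For real $u$, scaling gives $|u|^p=a_p\int_0^\infty(1-\cos u\tau)\tau^{-1-p}\,d\tau$ for a constant $a_p>0$. Taking $u=1$ and splitting the integral at $\tau=1$ shows that $1/a_p\le1/2+2/p$. Hence $a_p\ge p/3$. Taking expectations,
$$\mathbf E|1+sY|^p-1=a_p\operatorname{Re}\int_0^\infty e^{i\tau}\big(1-e^{-(s\tau)^\alpha}\big)\tau^{-1-p}\,d\tau .$$
In the sector $0\le\arg\tau\le\pi/4$ we have $\operatorname{Re}\tau^\alpha\ge0$. There the integrand is $O(|\tau|^p)$ near zero and $O(|\tau|^{-1-p})$ near infinity. So we may move the contour to the ray $\arg\tau=\pi/4$.

On this ray we use $|1-e^{-w}-w|\le|w|^2/2$, which holds for $\operatorname{Re}w\ge0$. The main term is
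$$s^\alpha\operatorname{Re}\int e^{i\tau}\tau^p\,d\tau=s^\alpha\,\Gamma(1+p)\cos\frac{\pi(1+p)}2\le-\frac78\,p\,s^\alpha ,$$
since $\Gamma(1+p)\ge7/8$ and $\sin(\pi p/2)\ge p$. The remainder has absolute value at most
$$\frac{s^{2\alpha}}2\int_0^\infty e^{-r/\sqrt2}\,r^{1+3p}\,dr\le3s^{2\alpha}\le\frac38\,p\,s^\alpha .$$
Thus the real part of the integral is at most $-ps^\alpha/2$. Multiplying by $a_p$ completes the proof. ■

**A.2 Splitting the coordinates.**

**Proposition 10** *Let $K\ge8$ and $L=\ln K$. For any family of at most $2K^2$ vectors $v\in[0,4]^n$, there is a partition $A_1,A_2,A_3$ of the coordinates such that $\sum_{j\in A_t}v_j\ge\frac16\sum_jv_j-64L$ for every $t$ and every $v$ in the family.*

**Proof:** The inequality is trivial if $\sum_jv_j<384L$. Otherwise, for a uniformly random partition, the Chernoff bound shows that it fails with probability at most $\exp(-\sum_jv_j/96)\le K^{-4}$. There are at most $6K^2$ such events. ■

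**A.3 The complex estimator.** The next two propositions use the notation of the proof of Theorem 7.

**Proposition 11** *There are random vectors $\zeta_x$ satisfying* (Z1) *and* (Z2).

**Proof:** Draw $u$ from the marginal of $\mathbf P_x$ on $A_1$. Let $a=a(u)$ be a point of $X$ that maximizes the likelihood of $u$, with ties broken by a fixed rule.

Independently, for each $j\in A_3$ let $\xi_j=2e^{i\theta_j}$, where $\theta_j$ has density $(1+\cos\theta)/2\pi$ on $[0,2\pi)$. Then $\mathbf E\xi_j=1$, and $\mathbf E\xi_j^r=0$ for all integers $r\ge2$. Define
$$(\zeta_x)_j=a_j+\xi_j(x_j-a_j).$$

For (Z1), fix $u$ and expand $Q$ about $a$. Averaging over the $\xi_j$ deletes every monomial of degree at least two in the entries of some $x_j-a_j$. What remains is multi-affine in the coordinates in $A_3$. The probability of each $u$ is multi-affine in the coordinates in $A_1$, so (Z1) follows.

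For (Z2), fix $y\in X$ and put $V=\sum_{j=1}^n\|x_j-y_j\|_1^2$. If $a(u)=y$, then $u$ is at least as likely under $y$ as under $x$. The standard inequality between Hellinger affinity and total variation distance, together with (1), gives
$$\Pr[a=y]\le\prod_{j\in A_1}\sum_\sigma\sqrt{x_j(\sigma)y_j(\sigma)}\le\exp\Big(-\frac18\sum_{j\in A_1}\|x_j-y_j\|_1^2\Big)\le K^8e^{-V/48}.$$

Now condition on $a=y$. For $s\in S$,
$$\langle s,\zeta_x-x\rangle=\sum_{j\in A_3}(\xi_j-1)\langle s_j,x_j-y_j\rangle .$$
The terms are independent and have mean zero, and the $j$th has modulus at most $3\|x_j-y_j\|_1$. Let $W$ be the real or imaginary part of this sum, with either sign. Hoeffding's lemma gives $\mathbf Ee^{W/15}\le e^{V/50}$. There are at most $4K^2$ choices of $W$, and $\|\zeta_x-x\|_*$ is at most twice the largest of them. Summing over $y$ gives
$$\mathbf E\exp(\|\zeta_x-x\|_*/30)\le K\cdot K^8\cdot4K^2\le K^{12}.\qquad■$$

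**A.4 The cutoff.**

**Proposition 12** *There is a function $\psi$ satisfying* (P1)–(P3).

**Proof:** On the tube $\|\operatorname{Im}v\|_*\le\rho$, define
$$N_y(v)=\sum_{s\in S}e^{\langle s,v-y\rangle/\rho},\qquad G(v)=K^3\sum_{y\in U}\frac1{N_y(v)},\qquad\psi(v)=\frac{G(v)}{1+G(v)} .$$
Outside the tube set $\psi=0$.

On the tube, every term of $N_y$ has argument in $[-1,1]$. Hence $N_y$, $1/N_y$ and $G$ are nonzero and have arguments in the same interval. In particular $\operatorname{Re}G>0$. This gives (P1) and $|\psi|\le1$, and it shows that $\psi$ is holomorphic inside the tube.

For (P2), let $\|v-x\|_*\le\rho$. If $x\in U$, then $|N_x(v)|\le eK^2$. So $\operatorname{Re}G(v)\ge K\cos(1)/e\ge K/6$, and $|1-\psi(v)|\le6/K$. If instead $\|x-y\|_*\ge5\rho L$ for all $y\in U$, then each $|N_y(v)|\ge\cos(1)e^{5L-1}\ge K^5/6$. So $|\psi(v)|\le|G(v)|\le6/K$.

For (P3), let $Q_o$ be the Taylor polynomial of $\psi$ at $o$ of degree $d-1$, and put $t=\|v-o\|_*/\rho$. The function $z\mapsto\psi(o+z(v-o))$ is holomorphic and bounded by 1 for $|z|<1/t$. By Cauchy's estimate, the Taylor term of degree $r$ has modulus at most $t^r$ at $v$. If $t\le1/2$, the error is at most $\sum_{r\ge d}t^r\le2t^d$. If $t>1/2$, it is at most $1+\sum_{r<d}t^r\le3(2t)^d$. ■

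**A.5 Circuits.** A *circuit* is a nonzero relation of minimal support. The second part of the next proposition follows from [12]; we include a direct proof.

**Proposition 13** *Every relation $c$ is a sum of circuits, each of which agrees in sign with $c$ on its own support. If a circuit is supported on $r$ points, then these points all agree outside a set of at most $r-2$ coordinates.*

**Proof:** If $c\ne0$ is not a circuit, take a nonzero relation whose support is strictly contained in that of $c$. Add a multiple of it to $c$, stopping when an entry first vanishes. Repeating this produces a circuit that agrees in sign with $c$. Subtract from $c$ the largest multiple of this circuit that reverses no sign, and induct on the support.

Now let $c$ be a circuit with support $X$, where $|X|=r$. The relations on $X$ are exactly the multiples of $c$. Let $W_j\subseteq\mathbf R^X$ be the space of multi-affine functions of the first $j$ coordinates. Then $\dim W_0=1$ and $\dim W_n=r-1$, so $W_j\ne W_{j-1}$ for at most $r-2$ values of $j$.

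Suppose that $W_j=W_{j-1}$. Then $W_j$ is closed under multiplication by $x_j(\sigma)$. So is $W_n$, because it is spanned by products of members of $W_j$ with multi-affine functions of the later coordinates. Hence $(c_x\,x_j(\sigma))_{x\in X}$ is a relation, and so a multiple of $c$. Thus $x_j(\sigma)$ is constant on $X$ for every $\sigma$. ■

## B Proofs of the main theorems

**Proof of Theorem 1:** Let $K=\lceil15k/\eta\rceil$, and decompose $\nu-\nu'$ into circuits by Proposition 13. Consider one circuit $c$, scaled so that $c^+$ and $c^-$ are probability measures. It has at most $2k$ points, and they vary in at most $2k-2$ coordinates. After we discard the other coordinates, Theorem 7 gives
$$c^+(U)\le c^-(U^D)+\eta\quad\text{for all }U,\qquad\text{where }D=O(\log^5(k/\eta)).$$
By Strassen's theorem [13], which for finite sets is a case of max-flow min-cut, this condition yields a coupling of $c^+$ and $c^-$ with $\Pr[\|x-y\|_1>D]\le\eta$.

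The circuits agree in sign with $\nu-\nu'$. So their positive parts sum to $(\nu-\nu')^+$, and their negative parts sum to $(\nu-\nu')^-$. Add their couplings at the original scales, and couple the common part $\min(\nu,\nu')$ with itself. This gives the required coupling. Under it $\|x-y\|_1\le4k$ always, so for $\eta=1/k$ the expected distance is at most $D+4$. ■

**Proof of Theorem 2:** In case (b) we may assume that $q\le3/2$, because $\|x-y\|_q^q$ is nonincreasing in $q$. We first show that either separation condition makes the $k$ product distributions linearly independent.

Suppose not. Take a circuit $c$ among them and discard the coordinates on which its points agree. Let $a$ be a point with $|c_a|$ largest, and let $g$ be its indicator. In case (a), apply Corollary 6 with $K=8k$. In case (b), apply Theorem 4 with $K=k$, $\alpha=q$ and $\hat x_j=x_j$. For sufficiently large $C$ or $C_q$, we obtain a multi-affine $T$ with $T(a)=1$ and $|T(x)|\le1/k$ at the other points of the circuit. Then $\sum_xc_xT(x)=0$ gives $|c_a|\le\frac{k-1}k|c_a|$, a contradiction.

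By Proposition 10, the coordinates can be split into three blocks, each of which retains one sixth of every pairwise separation, less $O(\log k)$. After we increase the constants, the $k$ marginal product distributions on each block are therefore linearly independent.

Kruskal's theorem [10] implies that a tensor $\sum_{i=1}^ku_i\otimes v_i\otimes w_i$ whose three families of factors are each linearly independent has no other expression as a sum of at most $k$ rank-one terms, up to order. Apply this to $\mathbf Z$ with the three blocks. Each term $\nu(x)\mathbf P_x$ determines both $\nu(x)$ and $x$, so $\nu$ is unique. ■

**Proof of Theorem 3:** We use two published results.

- For constant $k$ and $b$, the algorithm of [6] runs in time $\mathrm{poly}(n/\gamma)\log(1/\delta)$. With probability $1-\delta$ it returns a mixture $\hat{\mathbf Z}$ of $k$ product distributions with $\mathrm{KL}(\mathbf Z\|\hat{\mathbf Z})\le\gamma^2/2$. Pinsker's inequality then gives $\|\mathbf Z-\hat{\mathbf Z}\|_1\le\gamma$.
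- The Łojasiewicz inequality [3, Corollary 2.6.7] concerns continuous semialgebraic functions $F,G$ on a compact semialgebraic set. If $G$ vanishes wherever $F$ does, then $|G|^N\le B|F|$ for some $N$ and $B$.

Run the algorithm with $\gamma=(\epsilon/n)^M$, where $M=M(k,b)$ is chosen below. Let $\hat\nu$ be its output, with points $y^1,\dots,y^k$. Let $\nu$ be any $k$-representation of $\mathbf Z$, with points $x^1,\dots,x^k$. We allow zero weights.

For each pair $(i,l)$, select the $2k-1$ coordinates with the largest values of $\|x^i_j-y^l_j\|_1$, or all coordinates if $n<2k-1$. Let $J$ be the union of these selections, so that $|J|\le2k^3$.

The parameters of a pair of $k$-component mixtures on $\Sigma^J$ form a compact semialgebraic set. Let $F$ be the $\ell_1$ distance between the two mixture distributions, and let $G$ be the $\ell_\infty$ distance in parameter space to the zero set of $F$. There are finitely many possible values of $|J|$, so we can take $N$ and $B$ to depend only on $k$ and $b$.

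Our pair, restricted to $J$, has $F\le\gamma$. Since $\epsilon/n\le1/2$, a sufficiently large $M$ ensures that $G\le\tau$, where $\tau=\epsilon/(4kbn)$. Thus changing each parameter by at most $\tau$ gives two $k$-representations of one distribution on $\Sigma^J$. Call their points $\tilde x^i$ and $\tilde y^l$.

Apply Theorem 1 to these with $\eta=1/k$. Regard the result as a coupling of indices $(i,l)$, splitting mass proportionally among points that coincide. For a pair in its support, $\tilde x^i$ and $\tilde y^l$ differ in at most $2k-2$ coordinates. So at most $2k-2$ coordinates $j\in J$ have $\|x^i_j-y^l_j\|_1>2b\tau$. By the choice of $J$, no coordinate outside $J$ does. Hence $x^i$ and $y^l$ are within $2b\tau\le\epsilon$ in all but $2k-2$ coordinates, and
$$\|x^i-y^l\|_1\le\|\tilde x^i-\tilde y^l\|_1+2b\tau n .$$

Finally, restore the original mixing weights. This changes the coupling by at most $k\tau\le\epsilon$ in total variation distance, which proves part 2. It increases the expected distance by at most $2nk\tau$. The expected distance is therefore $O(\log^5k)+\epsilon$, which proves part 1. ■
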